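# REINFORCE Finds the Best Arm of a Stationary Ergodic Bandit with Any Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that softmax REINFORCE on a bandit does not need independent rewards. If the reward vectors form *any* stationary ergodic sequence in $[0,1]^K$ with distinct positive means, then for every constant learning rate $\eta$ the policy converges almost surely to the best arm. No mixing condition and no rate in the ergodic theorem is assumed. An arm with gap $\Delta_b$ is played $(1+o(1))\log t/(K\eta\Delta_b)$ times, whatever the dependence. Two findings explain the result. **First**, convergence of the reward averages is not enough: altering a constant reward sequence on a set of density zero can destroy convergence for every learning rate. **Second**, near a one-hot policy the update almost preserves a volume that does not depend on the rewards. This prevents the rewards from steering the decisive moments of learning onto the rare times at which they are misleading.

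## 1 Introduction

REINFORCE (Williams, 1992) is the basic policy gradient method, and its softmax version on a bandit is called the stochastic gradient bandit algorithm. Mei et al. (2024) proved that this algorithm finds the best arm with every constant learning rate when rewards are independent over time and the means are distinct. Robertson et al. (2025) allowed ties and extended the result to finite-horizon MDPs.

The two halves of their analysis use the environment very differently. Their exploration lemma, that every arm is played infinitely often, needs only bounded rewards. Their convergence proof needs the optimal arms to be optimal in conditional mean *at every late round*, even in their nonstationary setting. Seasonal, regime-switching and long-memory rewards typically violate this. We therefore ask whether the algorithm finds an arm that is best only in the long run. Our contributions are as follows.

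i) We give a deterministic reward sequence with convergent averages on which the algorithm almost surely fails to converge, for every learning rate.

ii) We prove a volume inequality for the stochastic update that holds for all reward vectors at once.

iii) We use it to prove almost sure convergence, with exact logarithmic play counts, under stationary ergodic rewards.

Earlier guarantees that we know of fall into three groups. **(i)** Results for constant learning rates assume fixed or nearly fixed conditional means. This includes the papers above, regret bounds (Baudry et al., 2025; Lattimore, 2026b), diffusion models (Lattimore, 2026a; Jia and Ouyang, 2026) and linear features (Lin et al., 2025). **(ii)** Stochastic approximation with dependent noise uses small or vanishing steps (Kushner and Yin, 2003; Duchi et al., 2012). **(iii)** The closest work is that of Tarrès and Vandekerkhove (2012). They treat a different method, the two-armed Narendra algorithm, with decreasing steps and deterministic rewards whose averages converge at rate $(\log t)^{-1-\epsilon}$. We allow any number of arms, any constant step, and arbitrarily slow averages.

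## 2 Challenges of Dependent Rewards

### 2.1 Optimality in the Long Run

Let $r_t(a)$ be the reward that arm $a\in[K]$ would pay in round $t\ge0$, where $K\geq 2$.

**Assumption 2.1.** The sequence $(r_t)_{t\ge0}$ in $[0,1]^K$ is stationary, ergodic, and independent of the learner's internal randomness. The means $\mu(a)=\mathbb E\,r_0(a)$ are positive and distinct.

Write $a^*$ for the best arm, $\Delta_b=\mu(a^*)-\mu(b)$, and $\Delta=\min_{a\ne b}|\mu(a)-\mu(b)|$. The assumption allows $a^*$ to pay the least in most rounds, and throughout arbitrarily long stretches.

### 2.2 Non-Convergence When Only the Averages Converge

Birkhoff's theorem gives $t^{-1}\sum_{s<t}r_s\to\mu$. For the exact gradient flow with two arms this suffices, since $x=\theta(1)-\theta(2)$ satisfies $\frac{d}{dt}(x+\sinh x)=\eta(r_t(1)-r_t(2))$. For the sampled algorithm it does not.

**Proposition 2.2 (Averages Do Not Suffice).** *There is a deterministic sequence in $[0,1]^2$, equal to $(1,\frac12)$ outside a set of times of density zero, on which Algorithm 1 has $\liminf_t\pi_t(1)=0$ a.s. for every $\eta>0$ and every $\theta_0$.*

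*Proof sketch.* Arm 2 always has probability at least of order $1/t$. A stretch of $t/j$ rounds that favors it therefore overturns the policy with probability bounded below in terms of $j$. Let $j$ grow slowly. Appendix E gives the proof.

### 2.3 Limitations of Existing Analysis

When one arm has probability $1-p$, the policy changes on the time scale $1/p$, so it responds to reward averages over about $1/p$ rounds. When the lead changes hands, this window has bounded length and the ergodic theorem says nothing about it. Most times are harmless, but the times at which the lead changes depend on the rewards. We must exclude the possibility that they concentrate on the harmful ones.

## 3 The Ergodic Bandit Setting

### 3.1 Stochastic Gradient Bandit

Let $\pi_\theta(a)=e^{\theta(a)}/Z(\theta)$ with $Z(\theta)=\sum_be^{\theta(b)}$, and write $\pi_t=\pi_{\theta_t}$.

> **Algorithm 1** (input $\theta_0\in\mathbb R^K$, $\eta>0$). For $t\ge0$: draw $a_t\sim\pi_t$, observe $r_t(a_t)$, and set
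> $$\theta_{t+1}=\theta_t+\eta\,r_t(a_t)\,(e_{a_t}-\pi_t).$$

The sum of the parameters is conserved, so we may work in $\mathcal H=\{\theta:\sum_a\theta(a)=0\}$. We write $\mathbb P$ for the law of the rewards. Given the whole reward sequence, $(\theta_t)$ is a time-inhomogeneous Markov chain. Its law from state $\theta$ at time $s$ is $P_{s,\theta}$, or simply $P$.

Most statements concern a fixed arm $i$, called the *leader*. Put $p(\theta)=1-\pi_\theta(i)$ and $p_t=p(\theta_t)$.

### 3.2 A Volume Lemma

For any reward vector $r$,
$$Z(\theta)^2\,\nabla(\pi_\theta^\top r)=\sum_{a<b}e^{\theta(a)+\theta(b)}\,(r(a)-r(b))\,(e_a-e_b),$$
and each summand has zero divergence. So the exact gradient flow preserves $Z^2d\theta$, whatever the rewards. This parallels the classical volume preservation of replicator dynamics (Hofbauer, 1996).

A version survives sampling and large steps. Let $m(d\theta)=e^{2\theta(i)}d\theta$ on $\mathcal H$, and let $T_a\theta=\theta+\eta r(a)(e_a-\pi_\theta)$. For weights $w(c)\in[1,2]$ define
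$$\tilde\pi_\theta(c)=w(c)\pi_\theta(c)\quad(c\ne i),\qquad \tilde\pi_\theta(i)=\exp\Big(-\sum_{c\ne i}w(c)\pi_\theta(c)-C_0\,p(\theta)^2\Big).$$
For $w\equiv1$ this equals $\pi_\theta$ up to $O(p^2)$.

**Lemma 3.1 (Volume).** *There are $C_0\ge4$ and $0<\bar p\le\min(\frac14,\frac1{4\eta})$, depending only on $K$ and $\eta$, with the following property. Let $\mathcal O=\{\theta\in\mathcal H:p(\theta)\le\bar p\}$. For all $r\in[0,1]^K$ and all weights $w$, we have $\sum_a\tilde\pi_\theta(a)\le1$ on $\mathcal O$, and*
$$\int_{\mathcal O}\sum_a\tilde\pi_\theta(a)\,f(T_a\theta)\,m(d\theta)\le\int f\,dm$$
*for every Borel $f\ge0$ that vanishes outside $\mathcal O$.*

*Proof sketch.* When $i$ is played, the growth of $e^{2\theta(i)}$ cancels the contraction of Lebesgue measure. When $c\ne i$ is played, $\pi(c)e^{2\theta(i)}$ is almost unchanged. Appendix A gives the proof.

### 3.3 Convergence Without Independence

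Let $N_t(b)$ be the number of plays of $b$ before time $t$.

**Theorem 3.2 (Convergence in Ergodic Bandits).** *Under Assumption 2.1, for every $\eta>0$ and every $\theta_0$, almost surely $\pi_t(a^*)\to1$. Moreover, for every $b\ne a^*$, almost surely*
$$\pi_t(b)=t^{-1+o(1)},\qquad \frac{N_t(b)}{\log t}\to\frac1{K\eta\Delta_b}.\tag{1}$$

Fix any $\varepsilon>0$ that is small enough in terms of $K,\eta,\mu$. Following the construction of Loynes (1962), we measure how misleading the rewards after time $t$ are by
$$\Phi_t=1+\max_a\,\sup_{n\ge0}\Big(\Big|\sum_{k=t}^{t+n-1}(r_k(a)-\mu(a))\Big|-\varepsilon n\Big).$$
By Birkhoff's theorem $\Phi_t$ is a.s. finite, though it need not have any moments. Call $(\Psi_t)$ a *gauge* if $\Psi_t\in[1,\infty)$ is a fixed measurable function of $(r_{t+k})_{k\ge0}$ and $|\Psi_{t+1}-\Psi_t|\le2$. Then $\Phi$ is a gauge.

Time $t$ is *calm* if $p_t\Phi_t\le\varepsilon$. It is *regular* if it is calm and the arms better than $i$ have total probability at most $\varepsilon p_t$. Let $\zeta$ be the first time that is not regular, and put $\omega=e^{-2\eta}/6$.

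The first proposition says that a strong leader stays calm until a better arm challenges it.

**Proposition 3.3 (Holding the Lead).** *Let $\Psi$ be a gauge. For almost every reward sequence:*

*(a) For every $\theta$, $P_{0,\theta}$-a.s. on $\{\zeta=\infty\}$, we have $i=a^*$ and $p_t\to0$.*

*(b) For every $\alpha\in(0,1)$,*
$$\lim_{x\to0}\ \sup_{\theta:\,p(\theta)\le x}P_{0,\theta}\big(p_t\Psi_t>\alpha\text{ for some finite }t\le\zeta\big)=0.$$

The second says that a challenge can succeed at a time outside any given sparse set.

**Proposition 3.4 (Catching Up at a Typical Time).** *There are $c_0,\beta\in(0,1)$, depending only on $K,\eta,\mu,\varepsilon$, with the following property. Fix a reward sequence with $\Phi_0<\infty$, a number $x_*\in(0,1)$, and a set of times $B\supseteq\{t:\Phi_t\ge\omega\varepsilon/x_*\}$. Suppose that $\mu(b)>\mu(i)$ and*
$$p_0\le x_*,\qquad p_0\Phi_0\le\frac\varepsilon2,\qquad \pi_0(b)\ge\frac{\varepsilon p_0}K,\qquad |B\cap[0,n)|\le\beta\Big(n+\frac1{p_0}\Big)\ \text{ for all }n.$$
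*Then with probability at least $c_0$ there is a time $t\notin B$ with $\pi_t(b)\ge c_0x_*$.*

These are proved in Appendices B and C. They yield convergence by induction over the arms.

*Proof of Theorem 3.2.* Let $S$ be the event that $\pi_t(a^*)\to1$ and all large times are calm for the leader $a^*$. For $x\in(0,1)$ define
$$h_t(i,x)=\inf\{P_{t,\theta}(S):\pi_\theta(i)\ge x\}.$$
This is stationary in $t$. It is universally measurable, which suffices for the ergodic theorem. We show, from the best arm downwards, that $\mathbb P$-a.s. $h_0(i,x)>0$ for all $x$.

*Step 1.* We claim that there is a constant $c_2>0$ such that, for almost every reward sequence, $P_{0,\theta}(S)\ge c_2$ whenever $p(\theta)$ is small enough. For $i=a^*$, regular means calm, so this follows from Proposition 3.3 with $\Psi=\Phi$ and $\alpha=\varepsilon$.

For $i\ne a^*$, choose $x_*\in(0,1)$ with $\mathbb P(\Phi_0\ge\omega\varepsilon/x_*)\le\beta/4$. By the induction hypothesis there is $c_1>0$ such that
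$$B=\{t:\Phi_t\ge\omega\varepsilon/x_*,\ \text{ or }\ h_t(b,c_0x_*)<c_1\text{ for some }b\text{ better than }i\}$$
satisfies $\mathbb P(0\in B)\le\beta/2$. By Birkhoff's theorem,
$$\Psi_t=\max\Big\{\Phi_t,\ \sup_{n\geq 0}\big(|B\cap[t,t+n)|-\beta n\big)\Big\}$$
is a gauge. Apply Proposition 3.3 with $\alpha=\min(\beta,x_*,\varepsilon/2)$. If $p_0$ is small, then with probability at least $1/2$ we have $\zeta<\infty$ and $p_\zeta\Psi_\zeta\le\alpha$.

In that case $\zeta$ is calm but not regular, so some better arm $b$ has $\pi_\zeta(b)\ge\varepsilon p_\zeta/K$. All hypotheses of Proposition 3.4 then hold with time counted from $\zeta$. The strong Markov property gives the claim with $c_2=c_0c_1/2$.

*Step 2.* By Step 1 there is a deterministic $x'>0$ with $\mathbb P(h_0(i,1-x')\ge c_2)>0$. By ergodicity, a.s. $h_L(i,1-x')\ge c_2$ for infinitely many $L$.

Suppose $\pi_0(i)\ge x$. A play of $i$ multiplies $p_t/(1-p_t)$ by at most $e^{-\eta r_t(i)p_t}$. So $i$ is played in each of the first $L$ rounds with probability at least $x^L$. Since $\sum_tr_t(i)=\infty$, this forces $p_L\le x'$ for all large $L$, uniformly in the starting point. Hence $h_0(i,x)\ge c_2x^L>0$ for a suitable $L$, which completes the induction.

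*Step 3.* Some arm always has probability at least $1/K$, so
$$P(S\mid a_0,\dots,a_{t-1})\ge\min_ih_t(i,1/K).$$
The right side is stationary and a.s. positive, so its limit superior is a.s. positive. By Lévy's zero–one law the left side tends to $\mathbb I_S$. Hence $S$ holds a.s. Appendix D deduces (1). $\square$

## 4 Conclusions and Future Work

Stationarity and ergodicity can replace independence for the stochastic gradient bandit, at every learning rate, and the asymptotic play counts depend on the reward process only through its means. Convergence of the averages alone cannot.

Our proof uses nonnegative rewards with distinct positive means. It therefore does not cover the signed rewards, ties or MDPs that Robertson et al. (2025) treat with independent sampling. These cases remain open for ergodic rewards.

## References

D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

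J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? *Journal of Mathematical Biology*, 34, 1996.

Y. Jia and D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026a.

T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026b.

M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155, 2025.

R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58, 1962.

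J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

S. Robertson, T. D. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

P. Tarrès and P. Vandekerkhove. On ergodic two-armed bandits. *Annals of Applied Probability*, 22(2), 2012.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

## A Technical Tools

Fix a reward sequence with $\Phi_0<\infty$. Positive constants $C,\kappa$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. Unless stated otherwise, they depend only on $K,\eta,\mu$. We take $\varepsilon\le e^{-2}\bar p$, so that the unit ball of $\mathcal H$ around any calm state lies in $\mathcal O$.

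A *deviation* is a round with $a_k\ne i$. A *path* on $[s,t)$ is a sequence of actions, which determines the trajectory from a given start. Let $n_{s,t}$ count its deviations, and set
$$\Lambda_{s,t}(b)=\sum_{s\le k<t}\pi_k(b),\qquad \Lambda_{s,t}=\sum_{s\le k<t}p_k.$$
We drop the subscripts when the window is clear. For $b\ne i$ put $u_k(b)=\theta_k(i)-\theta_k(b)$ and $U_k(b)=e^{-\theta_k(b)}$. The update rule gives four facts.

- **(F1)** Each round changes $\log p$ and every $\log\pi(a)$ by at most $2\eta$.
- **(F2)** If $a_k=i$, these changes are at most $2\eta p_k$. Also $u(b)$ increases by $\eta r_k(i)(p_k+\pi_k(b))$, so $p$ does not increase.
- **(F3)** If $a_k=c\ne i$, then $u(b)$ decreases by $\eta r_k(c)(\pi_k(i)-\pi_k(b)+\mathbb I\{b=c\})$. So $p$ does not decrease if $p_k\le\frac12$.
- **(F4)** $U_{k+1}(b)\le U_k(b)e^{\eta\pi_k(b)}\le U_k(b)+Ce^{-\theta_k(i)}$.

By (F2) and (F3), $p_t\ge p_se^{-2\eta\Lambda_{s,t}}$ when $[s,t)$ is calm. Hence $\Lambda_{0,t}\to\infty$ on any path that is eventually calm.

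**Lemma A.1 (Averaging).** *If $[s,t)$ is calm, then for every arm $a$ and every $b\ne i$,*
$$\Big|\sum_{s\le k<t}\pi_k(b)\,(r_k(a)-\mu(a))\Big|\le C\varepsilon\,(1+\Lambda(b)+n).$$

*Proof.* Let $f_k=\pm(r_k(a)-\mu(a))$ and $G_k=\sup_{l\ge0}\sum_{j=k}^{k+l-1}(f_j-\varepsilon)$. Then $0\le G_k\le\Phi_k$ and $f_k\le\varepsilon+G_k-G_{k+1}$. Summation by parts gives
$$\sum_{s\le k<t}\pi_k(b)f_k\le\varepsilon\Lambda(b)+\pi_s(b)\Phi_s+\sum_{s<k<t}(\pi_k(b)-\pi_{k-1}(b))_+\Phi_k.$$
The middle term and each term of the last sum are at most $\varepsilon$. If $a_{k-1}=i$, then by (F1) and (F2) the $k$th term is at most $2\eta p_{k-1}\pi_k(b)\Phi_k\le C\varepsilon\pi_k(b)$. $\square$

**Lemma A.2 (Crossing).** *Let $\Psi$ be a gauge, $\alpha\in(0,1)$, and $\tau$ a stopping time. If $p_0\Psi_0\le\alpha/2$, then*
$$P(p_t\Psi_t>\alpha\text{ for some finite }t\le\tau)\le6\sum_{k\ge0}\frac1{\Psi_k}\,P\Big(k<\tau,\ p_k\ge\frac{\omega\alpha}{\Psi_k}\Big).$$

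*Proof.* Put $R_k=p_k\Psi_k$ and $X_k=\min\{(R_k-\alpha/2)_+,\alpha/2\}$. By (F1), $R_{k+1}\le3e^{2\eta}R_k$, so $X_{k+1}=0$ if $R_k<\omega\alpha$. A play of $i$ increases $X$ by at most $2p_k$, by (F2). A deviation has probability $p_k$ and increases $X$ by at most $1$.

The conditional drift of $X$ is therefore at most $3p_k\mathbb I\{R_k\ge\omega\alpha\}$. Before $R$ first exceeds $\alpha$ we have $p_k\le\alpha/\Psi_k$. Stop at that time or at $\tau$, whichever comes first. Since $X_0=0$, and $X=\alpha/2$ when $R>\alpha$, the claim follows. $\square$

*Proof of Lemma 3.1.* Put $z=\sum_{c\ne i}w(c)\pi(c)\le2p\le\frac12$. Then $\tilde\pi(i)\le e^{-z-z^2}\le1-z$, which is the first claim.

The set $\mathcal O$ is convex, being a sublevel set of $\sum_be^{-u(b)}$. The derivative of $T_a$ is $I-\eta r(a)\Sigma$, where
$$\Sigma=\operatorname{diag}\pi-\pi\pi^\top\succeq0,\qquad \operatorname{tr}\Sigma=2p+O(p^2),\qquad\operatorname{tr}\Sigma\le2p.$$
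On $\mathcal O$ its eigenvalues lie in $[\frac12,1]$. So $T_a$ is injective and nonexpansive on $\mathcal O$, with Jacobian $J_a=\exp(-2\eta r(a)p+O(p^2))$.

Fix $\theta'\in\mathcal O$, with associated quantities $\pi',p',z'$. By a change of variables it suffices to bound by $1$ the sum over $a$ of
$$\tilde\pi_\theta(a)\,e^{2\theta(i)-2\theta'(i)}/J_a(\theta),\tag{2}$$
where $\theta\in\mathcal O$ is the preimage of $\theta'$ under $T_a$, if there is one. By (F1), $p\asymp p'$.

For $a=i$ we have $\theta'(i)-\theta(i)=\eta r(i)p$. By (F2), $z=z'+O(p'^2)$ and $p\ge p'$. So (2) is at most $\exp(-z'-(C_0-C)p'^2)$.

For $a=c\ne i$, the sum $\theta(i)+\theta(c)$ changes by $O(p)$. Since $\pi(c)e^{2\theta(i)}=\pi(i)e^{\theta(i)+\theta(c)}$, the term (2) equals $w(c)\pi'(c)(1+O(p'))$.

The total is at most $\exp(-z'-(C_0-C)p'^2)+z'+Cp'^2$, with $C$ independent of $C_0$ and $\bar p$. This is at most $1$ if we take $C_0$ large and then $\bar p$ small. $\square$

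Given deterministic weights $w_k(c)\in[1,2]$ for each round, let $\tilde P_{s,\theta}(\mathbf a)=\prod_k\tilde\pi_{\theta_k}(a_k)$ for a path $\mathbf a$.

**Corollary A.3.** *Let $\mathcal E$ be a set of paths on $[s,t)$ whose trajectories from $\theta$ are calm on $[s,t]$ and end in $A\subset\mathcal H$. Let $\rho\in(0,1]$. Suppose that $P_{s,\theta}(\mathbf a)\le M\tilde P_{s,\theta+\delta}(\mathbf a)$ for all $\mathbf a\in\mathcal E$ and all $\delta\in\mathcal H$ with $\|\delta\|\le\rho$. Then, with $A^1$ the unit neighborhood of $A$,*
$$P_{s,\theta}(\mathcal E)\le C_\rho\,M\,e^{-2\theta(i)}\,m(A^1).$$

*Proof.* By nonexpansiveness and induction, the trajectory from $\theta+\delta$ with the same actions stays within $\|\delta\|$ of the original. So it stays in $\mathcal O$ and ends in $A^1$. Iterating Lemma 3.1 gives
$$\int_{\|\delta\|\le\rho}\ \sum_{\mathbf a\in\mathcal E}\tilde P_{s,\theta+\delta}(\mathbf a)\,e^{2\theta(i)+2\delta(i)}\,d\delta\le m(A^1).$$
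Now insert the hypothesis. $\square$

## B Holding the Lead

**Lemma B.1 (Exponential Tilt).** *There is $\gamma\in(0,1)$, depending only on $K,\eta,\mu$, with the following property. For each $b\ne i$ there are weights such that every path that is regular on $[s,t)$ satisfies*
$$P(\mathbf a)\le\exp\Big(1+\gamma\big(u_t(b)-u_s(b)\big)-\frac{\gamma^2}2(\Lambda+n)\Big)\,\tilde P(\mathbf a).$$

*Proof.* Put $\nu(c)=1+\mathbb I\{c=b\}$ and $w_k(c)=\exp(\gamma\eta\nu(c)r_k(c)+\gamma^2)$. These weights lie in $[1,2]$ for small $\gamma$. Define
$$\ell_k=\log\frac{\tilde\pi_k(a_k)}{\pi_k(a_k)}+\gamma\big(u_{k+1}(b)-u_k(b)\big),\qquad D_k=\gamma\eta\sum_{c\ne i}\nu(c)\pi_k(c)\big(r_k(i)-r_k(c)\big).$$
If $a_k=i$, then (F2) gives $\ell_k=D_k+O((\gamma^2+\varepsilon)p_k)$. If $a_k\ne i$, then (F3) and $D_k=O(\varepsilon)$ give $\ell_k=D_k+\gamma^2+O(\varepsilon)$.

By Lemma A.1 and regularity, $\sum_kD_k\ge\gamma\eta\Delta\Lambda-C\varepsilon(1+\Lambda+n)$. Therefore
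$$\sum_k\ell_k\ge(\gamma\eta\Delta-C\gamma^2)\Lambda+\gamma^2n-C\varepsilon(1+\Lambda+n).$$
Taking $\gamma$ small, and then $\varepsilon$ small, makes this at least $\gamma^2(\Lambda+n)/2-1$. $\square$

A family of calm paths in which none extends another has total $\tilde P$-weight at most $1$. Summing Lemma B.1 over the paths that end at a first violation gives the following. From any start at time $s$ and for any $y\ge0$, with probability at least $1-Ce^{-\gamma y}$,
$$u_t(b)-u_s(b)\ge\tfrac\gamma2\Lambda_{s,t}-y\ \text{ for all }b\ne i,\qquad\text{and so}\qquad p_t\le2p_se^{y-\gamma\Lambda_{s,t}/2},\tag{3}$$
for every $t$ such that $[s,t)$ is regular.

**Lemma B.2 (Growth).** *If $[s,t]$ is calm, then*
$$p_te^{2\theta_t(i)}\le C(1+\Lambda)^{K+1}\big(1+(t-s)p_s\big)\,p_se^{2\theta_s(i)}.$$

*Proof.* Put $\lambda_k=e^{-\theta_k(i)}$, $V_k=\min_{c\ne i}U_k(c)$, $Q_k=1/(\lambda_kV_k)$ and $H=\sum_{s\le k<t}\lambda_k$. Then $p_k/K\le\lambda_k/V_k\le2p_k$, so $Q_k\asymp p_ke^{2\theta_k(i)}$.

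Since the parameters sum to zero, $Q_k=\max_{b\ne i}\prod_{c\ne i,b}U_k(c)$. By (F4), for $s\le k\le t$,
$$Q_t\le Q_k(1+CH/V_k)^K.$$
If $H\le V_s$, take $k=s$.

Suppose instead that $H>V_s$. The rounds with $V_k<H/(6+6\Lambda)$ contribute at most $H/3$ to the sum $H$, because $\lambda_k\le2p_kV_k$. So do the rounds with $\lambda_k<H/(3(t-s))$. Take a round $k$ of neither kind. Then $H/V_k\le6(1+\Lambda)$ and
$$Q_k\le\frac{18(1+\Lambda)(t-s)}{V_s^2}\le36(1+\Lambda)(t-s)\,p_sQ_s.\qquad\square$$

The next bound holds at each individual time, and its exponent is strictly greater than one. We need both features.

**Lemma B.3 (Fixed-Time Bound).** *For all $\theta$, $t\ge1$ and $x\in(0,1]$,*
$$P_{0,\theta}(t<\zeta,\ p_t\ge x)\le C(tx)^{-1-\gamma/2}.$$

*Proof. Step 1.* We show that from any start at time $s\le t$,
$$P([s,t]\text{ is regular},\ p_t\ge x)\le C\big(1+(t-s)p_s\big)(p_s/x)^{1+\gamma}.\tag{4}$$
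Split the paths according to an arm $b\ne i$ with $\pi_t(b)\ge x/K$, and according to $j=\lfloor\Lambda+n\rfloor$. On such paths $e^{u_t(b)-u_s(b)}\le2Kp_s/x$.

Shifting the start by at most $\rho\le1$ shifts the whole trajectory by at most $\rho$, so it changes $\log\tilde P(\mathbf a)$ by at most $C\rho(\Lambda+n)$. Choose $\rho$ with $C\rho\le\gamma^2/4$. By Lemma B.1, Corollary A.3 applies with
$$M=C(p_s/x)^\gamma e^{-\gamma^2j/4}.$$
The endpoints lie within $C(1+j)$ of $\theta_s$. By Lemma B.2 they satisfy
$$e^{2\theta_t(i)-2\theta_s(i)}\le C(1+j)^{K+1}\big(1+(t-s)p_s\big)\,p_s/x.$$
Hence $e^{-2\theta_s(i)}m(A^1)\le C(1+j)^{2K}(1+(t-s)p_s)\,p_s/x$. Summing over $j$ and $b$ gives (4).

*Step 2.* For $z\in(0,1]$ let $\sigma_z$ be the first time with $p\le z$. Apply (3) from the first visit of $p$ to $(2^{-j},2^{1-j}]$. It shows that the sum of $p_k$ over the visits to this interval before $\zeta$ has mean at most $C$. So the expected number of these visits is at most $C2^j$.

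Summing over $j$, the expected time until $\sigma_z\wedge\zeta$ is at most $C/z$, from any starting time and state. Markov's inequality, iterated using the Markov property, gives $P(\sigma_z\wedge\zeta>t)\le Ce^{-\kappa zt}$.

*Step 3.* We may assume $tx\ge1$. Put $y=(tx)^{\gamma/6}$ and apply (4) from time $\sigma_{y/t}$. The probability in question is at most
$$Ce^{-\kappa y}+C(1+y)\big(y/(tx)\big)^{1+\gamma}\le C(tx)^{-1-\gamma/2}.\qquad\square$$

*Proof of Proposition 3.3.* (a) On $\{\zeta=\infty\}$ we have $\Lambda=\Lambda_{0,t}\to\infty$, and a.s. (3) holds with $s=0$ and some finite $y$. So $p_t\to0$. Since $\sum_bu_t(b)=K\theta_t(i)$, we also get $\theta_t(i)\ge\gamma\Lambda/4-C'$, where $C'$ denotes a finite random constant. The parameters sum to zero, so
$$\max_{c\ne i}U_t(c)\ge e^{\gamma\Lambda/(4K)-C'}.$$

Suppose some arm $b$ is better than $i$. Regularity and (F4) give $U_k(b)\le U_0(b)e^{\eta\varepsilon\Lambda}$ for $k\le t$. Also $e^{-\theta_k(i)}\le2p_kU_k(b)$. By (F4) again, every $c\ne i$ satisfies
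$$U_t(c)\le U_0(c)+CU_0(b)\,\Lambda\, e^{\eta\varepsilon\Lambda}.$$
The two displays are contradictory for large $t$ when $\eta\varepsilon<\gamma/(4K)$.

(b) We first show that
$$\sum_{k\ge1}k^{-1-\gamma/2}\,\Psi_k^{\gamma/2}<\infty\qquad\mathbb P\text{-a.s.}\tag{5}$$
We have $\Psi_k\le\Psi_0+2k\le3k$ for all large $k$. By stationarity,
$$\mathbb E\sum_{k\ge1}k^{-1-\gamma/2}\Psi_k^{\gamma/2}\,\mathbb I\{\Psi_k\le3k\}=\mathbb E\Big[\Psi_0^{\gamma/2}\sum_{k\ge\Psi_0/3}k^{-1-\gamma/2}\Big]\le C.$$
This proves (5), with no moment assumption on $\Psi$.

Fix $z>0$, and let $\tau$ be the minimum of $\zeta$ and the first time with $p>z$. By (3), $P(\tau<\zeta)\to0$ uniformly as $p_0\to0$. If $p_0\Psi_0<\omega\alpha$, then Lemmas A.2 and B.3 bound the probability that $p_t\Psi_t>\alpha$ for some $t\le\tau$ by
$$C_\alpha\sum_{k\ge1}k^{-1-\gamma/2}\,\Psi_k^{\gamma/2}\,\mathbb I\{\Psi_k\ge\omega\alpha/z\}.$$
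By (5) this tends to $0$ as $z\to0$. $\square$

## C Catching Up

We use a standard maximal inequality. Suppose that martingale differences $\xi_k$ satisfy $|\xi_k|\le1$ and have conditional variances at most $q_k$, with $q_k$ predictable. Then $\exp(\pm\varepsilon\sum\xi_k-\varepsilon^2\sum q_k)$ is a supermartingale. So from any stopping time $s$, with probability at least $1-2e^{-\varepsilon y}$,
$$\Big|\sum_{s\le k<t}\xi_k\Big|\le\varepsilon\sum_{s\le k<t}q_k+y\quad\text{for all }t\ge s.\tag{6}$$

*Proof of Proposition 3.4. Step 1: a chain that plays only $i$ and $b$.* Let $P'$ be the law of the chain that plays $b$ with probability $\pi_k(b)$ and plays $i$ otherwise. Put $\Gamma_{s,t}=\sum_{s\le k<t}r_k(a_k)\pi_k(b)$. On any calm window, the update rule and Lemma A.1 give
$$\theta_t(b)-\theta_s(b)=\eta\sum_{s\le k<t}r_k(b)\mathbb I\{a_k=b\}-\eta\Gamma_{s,t},\qquad \Gamma_{s,t}=\mu(i)\Lambda(b)+O\big(\varepsilon(1+\Lambda(b)+n)\big).\tag{7}$$
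Apply (6) with $q_k=\pi_k(b)$ to the centered versions of $\mathbb I\{a_k=b\}$ and $r_k(b)\mathbb I\{a_k=b\}$, and use Lemma A.1 again. For small $\varepsilon$, with $P'$-probability at least $1-4e^{-\varepsilon y}$, every calm window starting at $s$ satisfies
$$n\le2\Lambda(b)+y,\qquad\theta_t(b)-\theta_s(b)\ge\tfrac12\eta\Delta\Lambda(b)-C(1+y).\tag{8}$$
We also take $\varepsilon$ small enough that (7) and $n\le2\Lambda(b)+y$ imply
$$\Gamma_{s,t}\ge\tfrac12\mu(i)\Lambda(b)-C(1+y).\tag{9}$$
From now on constants may depend on $\varepsilon$. They do not depend on $x_*$, $\beta$, $B$, the starting state or the reward sequence.

*Step 2: typical ascents of $b$.* Write $L_t=\Lambda_{0,t}(b)$, and let $q_t=p_t-\pi_t(b)$ now denote the probability of the remaining arms. For constants $A_1,A_2$ chosen below, let $\tau$ be the first time $t$ at which one of the following fails.

1. Only $i$ and $b$ have been played before $t$.
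2. $n_{0,t}\le2L_t+A_1$ and $\theta_t(b)-\theta_0(b)\ge\frac12\eta\Delta L_t-A_1$.
3. $\sum_{k<t}p_k^2\le A_2$.
4. $p_t\le x_*$ and $t$ is calm.

By (8) we can fix $A_1$ so that, with $P'$-probability at least $3/4$, condition 2 holds up to and including the first failure of condition 4.

Suppose that conditions 1 and 2 hold on $[0,t]$ and that $[0,t)$ is calm. The parameters of the remaining arms do not increase, and $q_0\le(K/\varepsilon)\pi_0(b)$. So for $k\le t$,
$$q_k\le Ce^{-\kappa L_k}\pi_k(b),\qquad\sum_{k\le t}q_k\le C.\tag{10}$$
Those parameters therefore stay within $C$ of their initial values, and so does $\theta(i)+\theta(b)$. It follows that
$$p_k\asymp\pi_k(b)\asymp p_0\,e^{2(\theta_k(b)-\theta_0(b))}\asymp p_0\,e^{-2(\theta_k(i)-\theta_0(i))}.\tag{11}$$
In particular $1\le Cp_0^{-1}\pi_k(b)e^{-\kappa L_k}$. Summing over $k$ gives $t\le C/p_0$. Hence $\tau\le C/p_0$.

Next, run $P'$ until condition 2 or 4 fails. Apply (8) from the first visit of $\theta(b)-\theta_0(b)$ to $[j,j+1)$. The sum of $\pi_k(b)$ over visits to this interval then has mean at most $C$. By (11), the mean of $\sum p_k^2$ is at most
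$$C\sum_{j:\ p_0e^{2j}\le C}p_0e^{2j}\le C.$$
So we can fix $A_2$ such that conditions 1–3 still hold at $\tau$ with $P'$-probability at least $1/2$. On these paths $P/P'\ge\exp(-2\sum q_k)$, which is bounded below by (10). Therefore, for a constant $\kappa_0>0$,
$$P(\text{conditions 1–3 hold at }\tau)\ge\kappa_0.\tag{12}$$

*Step 3: the starting point is forgotten.* Fix a path on $[0,t)$ with $t<\tau$. Shift the start by $\delta\in\mathcal H$ with $\|\delta\|\le1$, keeping the actions. Let $\delta_k$ be the difference of the two trajectories, so that $\|\delta_k\|\le1$, and put $v_k=\delta_k(i)-\delta_k(b)$.

At each point of the segment between the trajectories,
$$(\Sigma\delta_k)(i)-(\Sigma\delta_k)(b)=2\pi(i)\pi(b)\,v_k+O(q_k).$$
Integrating along the segment gives
$$v_{k+1}=\big(1-r_k(a_k)\chi_k\big)v_k+O(q_k),\qquad\kappa\,\pi_k(b)\le\chi_k\le\tfrac12.$$
Since $\Gamma_{0,k}\le L_k$, for a small constant $\kappa'>0$ we obtain
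$$|v_{k+1}|e^{\kappa'\Gamma_{0,k+1}}\le|v_k|e^{\kappa'\Gamma_{0,k}}+Cq_ke^{\kappa'L_k}.$$
The last terms have bounded sum by (10). With (9), this gives $|v_k|\le Ce^{-\kappa L_k}$.

The shift changes $\log\pi_k(i)$ by $O(\pi_k(b)|v_k|+q_k)$, and it changes $\log\pi_k(b)$ by $O(|v_k|+q_k)$. By condition 2, the $j$th play of $b$ occurs with $L_k\ge j/2-C$. So the log-probability of the path changes by at most $C$ in total. Taking $w\equiv1$ and using condition 3,
$$P_{0,\theta_0}(\mathbf a)\le CP_{0,\theta_0+\delta}(\mathbf a)\le C\tilde P_{0,\theta_0+\delta}(\mathbf a).$$

If also $p_t\ge x$, then (11) gives $e^{2\theta_t(i)}\le C(p_0/x)e^{2\theta_0(i)}$. The coordinates other than $i$ and $b$ lie in fixed intervals of bounded length. Corollary A.3 now yields
$$P(t<\tau,\ p_t\ge x)\le Cp_0/x\qquad\text{for all }t\text{ and }x>0.\tag{13}$$

*Step 4: the set $B$ is avoided.* At most $C\beta/p_0$ times of $B$ lie in the range of possible values $[0,C/p_0]$ of $\tau$. Apply Lemma A.2 with $\Psi=\Phi$ and $\alpha=\varepsilon$. Since $p_k\le x_*$ for $k<\tau$, only times $k\in B$ contribute, and by (13) each contributes at most $Cp_0$. Hence
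$$P(\tau\text{ is not calm})\le C\beta.$$

The event $\{\tau=k+1,\ p_\tau>x_*\}$ requires $k<\tau$, $p_k\ge e^{-2\eta}x_*$, and a deviation in round $k$. That deviation has conditional probability at most $x_*$. By (13), the event has probability at most $Cp_0$. Since $\tau\ge1$, we get
$$P(\tau\in B,\ p_\tau>x_*)\le C\beta.$$

Choose $\beta$ so that these two bounds sum to at most $\kappa_0/2$. By (12), with probability at least $\kappa_0/2$, conditions 1–3 hold at $\tau$, $p_\tau>x_*$ and $\tau\notin B$. Then (11) gives $\pi_\tau(b)\ge\kappa x_*$. $\square$

## D Convergence Rate

We prove (1). Take $i=a^*$, and write $\Lambda_t=\Lambda_{0,t}$ and $\Lambda_t(b)=\Lambda_{0,t}(b)$. The event $S$ holds a.s. for each small $\varepsilon$, hence a.s. along a sequence $\varepsilon\to0$. In particular $\Lambda_t\to\infty$.

The constants in Lemma A.1 and (7) do not depend on $\varepsilon$, and (7) holds for every $b\ne i$. Together with (6), they give almost surely
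$$N_t(b)=\Lambda_t(b)+o(\Lambda_t),\qquad\theta_t(b)=-x_t(b)+o(\Lambda_t),\qquad\text{where }x_t(b)=\eta\Delta_b\Lambda_t(b).$$

Fix $b,c\ne i$ and $\delta>0$. At large times with $x_t(b)>x_t(c)+\delta\Lambda_t$, we have $\pi_t(b)\le p_te^{-\delta\Lambda_t/2}$, which is summable. So $x(b)$ increases by a finite total amount at such times. Since $x(c)$ and $\Lambda$ are nondecreasing, $x_t(b)-x_t(c)-\delta\Lambda_t$ is bounded above.

As $\delta$ is arbitrary, $x_t(b)\sim\vartheta\Lambda_t$ for every $b\ne i$, where $1/\vartheta=\sum_{b\ne i}1/(\eta\Delta_b)$. The parameters sum to zero, so $u_t(b)\sim K\vartheta\Lambda_t$ and
$$\Lambda_{t+1}-\Lambda_t=p_t=\exp\big(-(K\vartheta+o(1))\Lambda_t\big).$$
The increments of $e^{z\Lambda_t}$ thus tend to $\infty$ for $z>K\vartheta$, and to $0$ for $0<z<K\vartheta$. Hence $K\vartheta\Lambda_t\sim\log t$. This gives $u_t(b)\sim\log t$ and $N_t(b)\sim\log t/(K\eta\Delta_b)$. $\square$

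## E Non-Convergence

*Proof of Proposition 2.2.* Let $y_t=\pi_t(1)/\pi_t(2)$. A play of arm 2 does not increase $y$. A play of arm 1 multiplies it by at most $e^{2\eta/(1+y)}$, and so adds at most $e^{2\eta}$.

Fix an integer $j\ge2$, and suppose that $\eta\in[1/j,j]$ and $y_0\le j$. Then $y_t\le Mt$ for $t\ge1$, where $M=j+e^{2j}$.

A *$j$-block* is an interval $[t,t+t/j)$ on which the reward vector is $(0,1)$. Within it, plays of arm 1 change nothing. While $y>1/j$, each play of arm 2 multiplies $y$ by at most $q=e^{-1/j^2}$. So $O_j(\log t)$ such plays bring $y$ to at most $1/j$. Given the state at time $t$, the waiting times for these plays are independent geometric variables. The one with index $l\ge0$ has mean at most $1+Mtq^l$.

Choose $L$ with $M\sum_{l\ge L}q^l\le1/(8j)$. For large $t$, the waiting times with $l\ge L$ have total mean at most $t/(4j)$. They therefore sum to at most $t/(2j)$ with probability at least $1/2$. Each of the first $L$ waiting times is at most $t/(2jL)$ with probability bounded below in terms of $j$. Hence there are $\kappa_j>0$ and $t_j$ such that a $j$-block starting after $t_j$ brings $y$ to at most $1/j$ with conditional probability at least $\kappa_j$.

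For $j=2,3,\dots$ in turn, place $\lceil1/\kappa_j\rceil$ such $j$-blocks after $t_j$, each starting at least twice as late as the previous block. Use the reward vector $(1,\frac12)$ elsewhere. The union of the blocks has density zero.

Any fixed $\eta$ and $\theta_0$ satisfy the hypotheses above for all large $j$, so the conditional success probabilities have infinite sum. By Lévy's extension of the Borel–Cantelli lemma, infinitely many blocks succeed. Thus $\liminf_ty_t=0$ a.s. $\square$
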